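\documentclass[10pt]{article}
\usepackage[a4paper,margin=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{times}
\usepackage{bm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{keywords}{\par\smallskip\noindent\textbf{Keywords: }}{\par\smallskip}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pb}[1]{\langle\mkern-4.5mu\langle #1\rangle\mkern-4.5mu\rangle}

\title{The Rate Transfer Theorem: A Short Proof via the Mean Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Walton's Rate Transfer Theorem. The theorem compares a stochastic approximation with an associated stochastic differential equation (SDE) on finite windows, and turns a Lyapunov inequality for the SDE into a bound at every iteration. Both conclusions follow from one elementary estimate, which replaces each process by its mean drift. The proof needs no stochastic flows, no derivatives of the diffusion semigroup and no iteration over windows. It keeps the original moment exponent and requires less smoothness.
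\end{abstract}
\begin{keywords}
Stochastic Approximation, Stochastic Differential Equations, ODE Method
\end{keywords}

\section{Introduction}

Stochastic gradient descent (SGD) is often studied through a diffusion model, for which a convergence rate can be read from a generator inequality. A theorem of \citet{walton2026} shows that the algorithm then satisfies a corresponding bound. We ask how little is needed to prove it.

The theorem concerns a recursion with conditionally centred noise,
\[
\bm X_{n+1}=\bm X_n+\alpha_n\{\bm b(\bm X_n)+\bm\varepsilon_{n+1}\},
\]
and the diffusion
\[
d\bm Z_t=\bm b(\bm Z_t)\,dt+\sqrt{\alpha(t)}\,\sigma(\bm Z_t)\,d\bm B_t.
\]
Iteration $n$ corresponds to time $t_n=\sum_{k<n}\alpha_k$, and $\alpha(t)$ is the stepsize in use at time $t$. Write $\mathcal L_t$ for the generator of the diffusion and $P_{s,t}$ for its transition operators. For a function $V$ measuring the error, the first conclusion holds on time windows of bounded length:
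\[
\textrm{Window bound:}\qquad
\bigl|\E V(\bm X_n)-\E[P_{t_m,t_n}V(\bm X_m)]\bigr|
\leq C\,(1+\E\|\bm X_m\|^p)\int_{t_m}^{t_n}\alpha(s)\,ds.
\]
The second holds for all $n$, provided that $\mathcal L_tV\leq-\lambda(t)V+g(t)$ and the iterates are bounded in $L^p$:
\[
\textrm{Rate bound:}\qquad
\E V(\bm X_n)\leq e^{-\int_0^{t_n}\lambda(r)\,dr}\,\E V(\bm X_0)
+\int_0^{t_n}e^{-\int_s^{t_n}\lambda(r)\,dr}\{g(s)+C\alpha(s)\}\,ds.
\]

Both bounds allow an error of order $\alpha(t)$ per unit time. The entire second-order part of $\mathcal L_t$ is of that order, so it can be discarded. What remains is the drift operator $\bm b^\top\nabla$, which also describes the recursion to the same accuracy. The rate bound then follows by differentiating $V$ along the interpolated iterates. The window bound follows by comparing each process with the ordinary differential equation (ODE) $\dot{\bm y}=\bm b(\bm y)$.

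\subsection{Related work.}

The statement and its setting are due to \citet[Theorem~2]{walton2026}, whose notation we keep. His is the only earlier proof in this generality that we know of, and it passes through ten auxiliary results. To bound the derivatives of $P_{s,t}V$, it differentiates the stochastic flow twice, controls the variational SDEs with the Burkholder--Davis--Gundy inequality, and justifies differentiation under the expectation. One-step expansions then give the window bound. The rate bound is deduced by restarting the diffusion on successive windows and iterating.

The techniques used here are classical. Interpolating the iterates and comparing them with the mean ODE goes back to \citet{ljung1977} and \citet{kushnerclark1978}. Expanding a Lyapunov function over one step is the usual route to finite-time rates; see \citet{moulines2011} and \citet{chenmaguluri2026}. Indeed, \citet[Appendix~C]{walton2026} combines such an expansion with removal of the second-order part of the generator in proving his separate stability proposition. Our proof of the rate bound applies that idea to $V$, in continuous time.

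Weak error analysis by a backward equation is the method of \citet{talaytubaro1990}. Its deterministic counterpart is the Alekseev--Gr\"obner formula \citep[Section~I.14]{hairer1993}. Closest to our proof of the window bound are \citet{bercher2020} and \citet{brehier2024}. They analyse SGD, under convexity-type conditions, through the backward equation of the mean ODE and the first two derivatives of its solution. We take this device from that literature; \citet{allmeiergast2024} use a discrete version. It is also known that the ODE and the SDE are both first-order weak approximations of SGD \citep{li2019,ankirchnerperko2024}, and that the choice of diffusion coefficient does not affect this order \citep{liwang2022}.

Our contribution is to show that these ideas give both parts of the Rate Transfer Theorem from a single estimate, with its exact polynomial weights, a $C^2$ function $V$ and arbitrary bounded stepsizes.

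\section{The mean drift framework}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and for the induced norm of a linear or bilinear map, and $\|\cdot\|_F$ for the Frobenius norm. The weight
\[
\pb{\bm x}:=(1+\|\bm x\|^2)^{1/2}
\]
is at least $1$ and is $1$-Lipschitz. Given the moment exponent $p\geq2$, we measure a function $f\in C^2(\R^d)$ by
\[
[f]:=\sup_{\bm x}\left\{\frac{\|\nabla f(\bm x)\|}{\pb{\bm x}^{p-1}}+\frac{\|\nabla^2f(\bm x)\|}{\pb{\bm x}^{p-2}}\right\}.
\]
The mean value theorem gives $|f(\bm x)|\leq|f(\bm 0)|+[f]\pb{\bm x}^p$. Hence $f(\bm X)$ is integrable whenever $[f]$ and $\E\pb{\bm X}^p$ are finite.

\subsection{Stochastic approximation}

Let $(\bm X_n)$ be an $\R^d$-valued process, adapted to a filtration $(\mathcal F_n)$, with
\[
\bm X_{n+1}=\bm X_n+\alpha_n\bm H_{n+1},\qquad
\bm H_{n+1}=\bm b(\bm X_n)+\bm\varepsilon_{n+1},\qquad
\E[\bm\varepsilon_{n+1}\mid\mathcal F_n]=0.
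\]
The stepsizes are deterministic, with $0<\alpha_n\leq\alpha_{\max}<\infty$ and $\sum_n\alpha_n=\infty$. Put $t_n=\sum_{k<n}\alpha_k$, and let $\alpha(t)=\alpha_k$ on $[t_k,t_{k+1})$. For $T>0$, the window starting at $m$ ends at
\[
N_T(m)=\min\{n>m:t_n-t_m\geq T\}.
\]
Thus $t_n-t_m\leq T+\alpha_{\max}$ whenever $m\leq n\leq N_T(m)$.

\subsection{The associated SDE}

Let $\bm b:\R^d\to\R^d$ and $\sigma:\R^d\to\R^{d\times q}$ be globally Lipschitz, and let $\bm B$ be a standard Brownian motion in $\R^q$. The equation
\[
d\bm Z_t=\bm b(\bm Z_t)\,dt+\sqrt{\alpha(t)}\,\sigma(\bm Z_t)\,d\bm B_t,\qquad \bm Z_s=\bm x,
\]
has a unique continuous solution $\bm Z^{s,\bm x}$ on $[s,\infty)$ \citep[Theorem~5.2.1]{oksendal2003}. Its transition operators and generator are
\[
P_{s,t}f(\bm x)=\E f(\bm Z_t^{s,\bm x}),\qquad
\mathcal L_tf=\bm b^\top\nabla f+\frac{\alpha(t)}2\tr\bigl(\sigma\sigma^\top\nabla^2f\bigr).
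\]
In applications $\sigma\sigma^\top(\bm X_n)$ is the conditional covariance of $\bm\varepsilon_{n+1}$. We will not need this relation.

\subsection{The transfer mechanism}

Join the iterates by straight lines, and record how far the resulting path is from solving the mean ODE:
\begin{equation}\label{eq:interpolation}
\bm Y_t=\bm X_k+(t-t_k)\bm H_{k+1},\qquad
\bm\Delta_t=\bm H_{k+1}-\bm b(\bm Y_t),\qquad t\in[t_k,t_{k+1}).
\end{equation}
The path $\bm Y$ is continuous, $\bm Y_{t_k}=\bm X_k$, and between grid points
\begin{equation}\label{eq:perturbed-ode}
\dot{\bm Y}_t=\bm b(\bm Y_t)+\bm\Delta_t.
\end{equation}

\noindent\emph{Replacement by the drift.}
The defect $\bm\Delta_t$ need not be small. However, at time $t_k$ it equals the centred variable $\bm\varepsilon_{k+1}$, and the path moves by only $\alpha_k\bm H_{k+1}$ during the step. As a result, $\nabla f(\bm Y_t)^\top\bm\Delta_t$ has mean of order $\alpha(t)$. This is Lemma~\ref{lem:drift}, which we apply to two choices of $f$.

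\smallskip
\noindent\emph{The rate bound.}
Take $f=V$. The Lyapunov inequality then holds in mean along $\bm Y$, up to an error of order $\alpha(t)$. We integrate it once over $[0,t_n]$.

\smallskip
\noindent\emph{The window bound.}
Take $f$ to be $V$ composed with the ODE flow from time $t$ to time $t_n$. For this choice the drift term cancels the time derivative, both along $\bm Y$ and along $\bm Z$. Only the errors of order $\alpha(t)$ remain.

\section{Rate transfer under primitive assumptions}

\subsection{Primitive assumptions}

\begin{assumption}\label{ass:main}
The coefficients $\bm b$ and $\sigma$ are globally Lipschitz. We may therefore fix $L$ such that, for all $\bm x,\bm y$,
\begin{equation}\label{eq:lipschitz}
\|\bm b(\bm x)-\bm b(\bm y)\|\leq L\|\bm x-\bm y\|,\qquad
\|\bm b(\bm x)\|\leq L\pb{\bm x},\qquad
\|\sigma(\bm x)\|_F\leq L\pb{\bm x}.
\end{equation}
The drift $\bm b$ and the function $V:\R^d\to\R$ are $C^2$, and there are $K,\kappa,v\geq0$ with
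\begin{equation}\label{eq:growth}
\|D^2\bm b(\bm x)\|\leq K\pb{\bm x}^{\kappa},\qquad
\|\nabla V(\bm x)\|+\|\nabla^2V(\bm x)\|\leq K\pb{\bm x}^{v}.
\end{equation}
There are $p\geq v+\kappa+2$ and $M<\infty$ such that, for every $k$,
\begin{equation}\label{eq:oracle}
\E[\|\bm H_{k+1}\|^p\mid\mathcal F_k]\leq M\pb{\bm X_k}^p.
\end{equation}
\end{assumption}

Note that $[V]\leq K$. Constants denoted by $C$ depend only on $\alpha_{\max}$ and the constants in Assumption~\ref{ass:main}. A subscript shows any further dependence.

\subsection{Main rate-transfer theorem}

\begin{theorem}[Rate Transfer Theorem]\label{thm:main}
Let Assumption~\ref{ass:main} hold.
\begin{enumerate}
\item[\rm(a)] If $T>0$, $m\leq n\leq N_T(m)$ and $\E\pb{\bm X_m}^p<\infty$, then
\begin{equation}\label{eq:window}
\bigl|\E V(\bm X_n)-\E[P_{t_m,t_n}V(\bm X_m)]\bigr|
\leq C_T\,\E\pb{\bm X_m}^p\int_{t_m}^{t_n}\alpha(s)\,ds.
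\end{equation}
\item[\rm(b)] Suppose that $M_p:=\sup_k\E\pb{\bm X_k}^p<\infty$, and that $\lambda$ and $g$ are deterministic, locally integrable functions with
\begin{equation}\label{eq:lyapunov}
\mathcal L_tV(\bm x)\leq-\lambda(t)V(\bm x)+g(t),\qquad t\geq0,\ \bm x\in\R^d.
\end{equation}
Put $R(s,t)=\exp\{-\int_s^t\lambda(r)\,dr\}$. Then, for every $n\geq0$,
\begin{equation}\label{eq:rate}
\E V(\bm X_n)\leq R(0,t_n)\E V(\bm X_0)+\int_0^{t_n}R(s,t_n)\{g(s)+CM_p\,\alpha(s)\}\,ds.
\end{equation}
\end{enumerate}
\end{theorem}

This contains Theorem~2 of \citet{walton2026}. That statement assumes in addition that $\bm b$ and $\sigma$ are $C^3$, that $D^2\sigma$ has growth of order $\kappa$, that $\sigma\sigma^\top$ is the noise covariance, that $V,\lambda,g$ are nonnegative, and that $\lambda$ is bounded. The proof is in Appendix~\ref{app:proof}, after three short lemmas in Appendix~\ref{app:estimates}.

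\begin{remark}[What the rate bound uses]\label{rem:weaker}
The proof of part (b) uses \eqref{eq:growth} only through the finiteness of $[V]$. Part (b) therefore holds for any Lipschitz $\bm b$ and $\sigma$, any $p\geq2$ satisfying \eqref{eq:oracle}, and any $V\in C^2(\R^d)$ with $[V]<\infty$. The proof gives the constant
\[
C=(1+L)^2\bigl\{1+(1+\alpha_{\max})M^{1/p}\bigr\}^p\,[V].
\]
\end{remark}

\section{Applying the theorem}

The first example illustrates Remark~\ref{rem:weaker}. The second shows that discarding the diffusion term has not cost an order of accuracy.

\subsection{Strongly convex stochastic gradient descent}

Let $\bm b=-\nabla F$, where $F$ is $\mu$-strongly convex with minimizer $\bm x^\star$ and $L_F$-Lipschitz gradient. Suppose that the noise has constant conditional covariance $\Sigma$, that $\E\|\bm X_0\|^2<\infty$, and that $\alpha_{\max}\leq\mu/L_F^2$. Take $\sigma=\Sigma^{1/2}$ and $V(\bm x)=\|\bm x-\bm x^\star\|^2$.

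\smallskip
\noindent\emph{Generator estimate.}
By strong convexity, $\mathcal L_tV\leq-2\mu V+\alpha(t)\tr\Sigma$.

\smallskip
\noindent\emph{Theorem assumptions.}
With $p=2$, condition \eqref{eq:oracle} holds and $[V]<\infty$. Expanding the square gives $\E V(\bm X_{k+1})\leq(1-\mu\alpha_k)\E V(\bm X_k)+\alpha_k\alpha_{\max}\tr\Sigma$, so $M_2<\infty$.

\smallskip
\noindent\emph{Transfer.}
By Remark~\ref{rem:weaker}, there is a constant $c$, independent of $n$, such that
\[
\E\|\bm X_n-\bm x^\star\|^2\leq e^{-2\mu t_n}\E\|\bm X_0-\bm x^\star\|^2+c\int_0^{t_n}e^{-2\mu(t_n-s)}\alpha(s)\,ds.
\]
The rate is classical \citep{moulines2011}. The transfer method now reaches it with a Lipschitz gradient and two moments, where \citet[Section~4.2]{walton2026} takes $F\in C^4$ and at least three moments.

\subsection{A noiseless rotation}

In $\R^2$, take $\bm b(x_1,x_2)=(-x_2,x_1)$, $\sigma=0$, $\bm\varepsilon_k=0$, $V(\bm x)=\|\bm x\|^2$, $\|\bm X_0\|=1$ and $\alpha_k=1/(k+1)$. Then $\mathcal L_tV=0$ and $P_{s,t}V=V$, while $V(\bm X_n)=\prod_{k<n}(1+\alpha_k^2)$. The iterates are bounded, and
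\[
V(\bm X_n)-P_{t_m,t_n}V(\bm X_m)\geq\sum_{k=m}^{n-1}\alpha_k^2=\int_{t_m}^{t_n}\alpha(s)\,ds.
\]
Hence the order in \eqref{eq:window} is attained, and the extra forcing in \eqref{eq:rate} cannot be omitted.

\section{Conclusion and extensions}

The Rate Transfer Theorem depends on the recursion and the diffusion having the same drift. Its constants involve the diffusion coefficient only through a linear growth bound, and its long-time conclusion does not depend on its finite-window conclusion. An extension with error $o(\alpha(t))$ per unit time would have to retain the terms discarded in Lemma~\ref{lem:drift}. At that accuracy the noise covariance and the drift correction of a stochastic modified equation \citep{li2019} become relevant. We do not treat that case.

\appendix

\section{Comparison with the mean drift}\label{app:estimates}

This appendix proves the three estimates that we need. The rate bound uses only the first.

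\subsection{Replacement by the drift}

A single random variable controls the whole of step $k$. Set
\[
Q_k=\pb{\bm X_k}+(1+\alpha_{\max})\|\bm H_{k+1}\|.
\]
By \eqref{eq:interpolation} and \eqref{eq:lipschitz}, for $t\in[t_k,t_{k+1})$,
\begin{equation}\label{eq:step}
\pb{\bm Y_t}\leq Q_k,\qquad
\|\bm Y_t-\bm X_k\|\leq\alpha_kQ_k,\qquad
\|\bm\Delta_t\|\leq(1+L)Q_k.
\end{equation}
By Minkowski's inequality and \eqref{eq:oracle},
\begin{equation}\label{eq:Q}
\E Q_k^p\leq\bigl\{1+(1+\alpha_{\max})M^{1/p}\bigr\}^p\,\E\pb{\bm X_k}^p.
\end{equation}
From \eqref{eq:step} we also have $|\nabla f(\bm Y_t)^\top\bm\Delta_t|\leq(1+L)[f]Q_k^p$ throughout the step. This domination justifies the expectations, and the uses of Fubini's theorem, along $\bm Y$ below.

\begin{lemma}[Replacement by the drift]\label{lem:drift}
Assume \eqref{eq:lipschitz}. Let $p\geq2$, and let $f\in C^2(\R^d)$ have $[f]<\infty$. Then, for all $t$ and $\bm x$,
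\begin{equation}\label{eq:sde-drift}
\bigl|\mathcal L_tf(\bm x)-\bm b(\bm x)^\top\nabla f(\bm x)\bigr|\leq\tfrac12L^2[f]\,\alpha(t)\pb{\bm x}^p.
\end{equation}
If $\E Q_k^p<\infty$ and $t\in[t_k,t_{k+1})$, then
\begin{equation}\label{eq:sa-drift}
\bigl|\E[\nabla f(\bm Y_t)^\top\bm\Delta_t]\bigr|\leq(1+2L)[f]\,\alpha(t)\,\E Q_k^p.
\end{equation}
\end{lemma}

\begin{proof}
The first bound follows from $|\tr(\sigma\sigma^\top\nabla^2f)|\leq\|\sigma\|_F^2\|\nabla^2f\|$. For the second, use $\bm\Delta_t=\bm\varepsilon_{k+1}+\bm b(\bm X_k)-\bm b(\bm Y_t)$ to write
\[
\nabla f(\bm Y_t)^\top\bm\Delta_t
=\nabla f(\bm X_k)^\top\bm\varepsilon_{k+1}
+\nabla f(\bm X_k)^\top\{\bm b(\bm X_k)-\bm b(\bm Y_t)\}
+\{\nabla f(\bm Y_t)-\nabla f(\bm X_k)\}^\top\bm\Delta_t.
\]
The first term equals $\nabla f(\bm Y_{t_k})^\top\bm\Delta_{t_k}$, so it is integrable. Conditioning on $\mathcal F_k$ shows that its mean is zero. On the segment from $\bm X_k$ to $\bm Y_t$, \eqref{eq:step} gives $\|\nabla f\|\leq[f]Q_k^{p-1}$ and $\|\nabla^2f\|\leq[f]Q_k^{p-2}$. The other two terms are therefore bounded in absolute value by
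\[
[f]Q_k^{p-1}\cdot L\alpha_kQ_k
\qquad\text{and}\qquad
[f]Q_k^{p-2}\cdot\alpha_kQ_k\cdot(1+L)Q_k.
\]
Adding these and taking expectations proves \eqref{eq:sa-drift}.
\end{proof}

\subsection{Fixed-window estimates}

\begin{lemma}[Moments]\label{lem:moments}
Under Assumption~\ref{ass:main}, let $S>0$ and $r\geq2$. Then
\begin{align}
\E\pb{\bm X_k}^p&\leq C_S\,\E\pb{\bm X_m}^p&&\text{if }0\leq t_k-t_m\leq S,\label{eq:sa-moment}\\
\E\pb{\bm Z_t^{s,\bm x}}^r&\leq C_{r,S}\,\pb{\bm x}^r&&\text{if }0\leq t-s\leq S.\label{eq:sde-moment}
\end{align}
\end{lemma}

\begin{proof}
We have $\pb{\bm X_{j+1}}\leq\pb{\bm X_j}+\alpha_j\|\bm H_{j+1}\|$. By Minkowski's inequality and \eqref{eq:oracle}, step $j$ multiplies the $L^p$ norm of $\pb{\bm X_j}$ by at most $1+M^{1/p}\alpha_j\leq\exp(M^{1/p}\alpha_j)$. This gives \eqref{eq:sa-moment}.

The function $w(\bm x)=\pb{\bm x}^r$ has $\|\nabla w\|\leq r\pb{\bm x}^{r-1}$ and $\|\nabla^2w\|\leq r^2\pb{\bm x}^{r-2}$. Hence $\mathcal L_tw\leq cw$ with $c=rL+\frac12\alpha_{\max}r^2L^2$. By It\^o's formula, the nonnegative process $e^{-c(t-s)}w(\bm Z_t^{s,\bm x})$ is a local supermartingale. By Fatou's lemma its mean is at most $w(\bm x)$, which gives \eqref{eq:sde-moment}.
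\end{proof}

Let $\varphi_\tau(\bm x)$ be the solution at time $\tau$ of $\dot{\bm y}=\bm b(\bm y)$ with $\bm y(0)=\bm x$. We use the standard theorem on smooth dependence for ODEs \citep[Theorems~2.10 and~6.1]{teschl2012}: when $\bm b$ is $C^2$, the flow is jointly $C^2$ in $(\tau,\bm x)$, and its derivatives in $\bm x$ solve the equations obtained by differentiating the ODE. The flow exists for all $\tau\in\R$ because $\bm b$ is globally Lipschitz.

\begin{lemma}[Derivatives along the mean ODE]\label{lem:flow}
Under Assumption~\ref{ass:main}, $[V\circ\varphi_\tau]\leq C_S$ for $0\leq\tau\leq S$.
\end{lemma}

\begin{proof}
Fix $\bm x$, and write $J_\tau=D\varphi_\tau(\bm x)$ and $G_\tau=D^2\varphi_\tau(\bm x)$. Then $J_0=I$, $G_0=0$, and
\[
\dot J_\tau=D\bm b(\varphi_\tau)J_\tau,\qquad
\dot G_\tau=D\bm b(\varphi_\tau)G_\tau+D^2\bm b(\varphi_\tau)[J_\tau\,\cdot\,,J_\tau\,\cdot\,].
\]
Since $\|D\bm b\|\leq L$, Gr\"onwall's inequality, with \eqref{eq:lipschitz} and \eqref{eq:growth}, gives in turn
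\[
\pb{\varphi_\tau}\leq e^{LS}\pb{\bm x},\qquad
\|J_\tau\|\leq e^{LS},\qquad
\|G_\tau\|\leq KSe^{(\kappa+3)LS}\pb{\bm x}^{\kappa}.
\]
By the chain rule,
\[
\|\nabla(V\circ\varphi_\tau)\|+\|\nabla^2(V\circ\varphi_\tau)\|
\leq K\pb{\varphi_\tau}^v\bigl(\|J_\tau\|+\|J_\tau\|^2+\|G_\tau\|\bigr)
\leq C_S\pb{\bm x}^{v+\kappa}.
\]
The claim follows because $v+\kappa\leq p-2$.
\end{proof}

\section{Proof of the Rate Transfer Theorem}\label{app:proof}

The two parts are proved independently.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We compare both expectations with the value given by the mean ODE. Set
\[
S=T+\alpha_{\max},\qquad
\delta=\int_{t_m}^{t_n}\alpha(t)\,dt,\qquad
u_t=V\circ\varphi_{t_n-t}.
\]
Then $u_{t_n}=V$, and Lemma~\ref{lem:flow} gives $[u_t]\leq C_T$ for $t_m\leq t\leq t_n$. Differentiating the identity $u_{t+h}(\varphi_h(\bm x))=u_t(\bm x)$ at $h=0$ gives
\begin{equation}\label{eq:transport}
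\partial_tu_t+\bm b^\top\nabla u_t=0.
\end{equation}

\emph{The stochastic approximation.}
By the chain rule, \eqref{eq:perturbed-ode} and \eqref{eq:transport},
\[
V(\bm X_n)-u_{t_m}(\bm X_m)=\int_{t_m}^{t_n}\nabla u_t(\bm Y_t)^\top\bm\Delta_t\,dt.
\]
For $m\leq k<n$, \eqref{eq:Q} and \eqref{eq:sa-moment} give $\E Q_k^p\leq C_T\E\pb{\bm X_m}^p$. Take expectations and apply \eqref{eq:sa-drift} with $f=u_t$ at each $t$. This yields
\begin{equation}\label{eq:sa-ode}
\bigl|\E V(\bm X_n)-\E u_{t_m}(\bm X_m)\bigr|\leq C_T\,\delta\,\E\pb{\bm X_m}^p.
\end{equation}

\emph{The SDE.}
Fix a deterministic $\bm x$ and write $\bm Z=\bm Z^{t_m,\bm x}$. By It\^o's formula and \eqref{eq:transport},
\[
V(\bm Z_{t_n})-u_{t_m}(\bm x)
=\int_{t_m}^{t_n}\bigl(\mathcal L_tu_t-\bm b^\top\nabla u_t\bigr)(\bm Z_t)\,dt
+\int_{t_m}^{t_n}\sqrt{\alpha(t)}\,\nabla u_t(\bm Z_t)^\top\sigma(\bm Z_t)\,d\bm B_t.
\]
The last integrand has norm at most $C_T\pb{\bm Z_t}^p$. It is square integrable by \eqref{eq:sde-moment} with $r=2p$, so the stochastic integral has mean zero. Applying \eqref{eq:sde-drift} to the first integral, and then \eqref{eq:sde-moment} with $r=p$, we obtain
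\[
\bigl|P_{t_m,t_n}V(\bm x)-u_{t_m}(\bm x)\bigr|\leq C_T\,\delta\,\pb{\bm x}^p.
\]
This holds for every $\bm x$. Evaluate it at $\bm X_m$, take expectations, and combine with \eqref{eq:sa-ode} to obtain \eqref{eq:window}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We use an integrating factor along $\bm Y$. On every sample path, $s\mapsto R(s,t_n)V(\bm Y_s)$ is absolutely continuous on $[0,t_n]$. For $k<n$ and almost every $s\in[t_k,t_{k+1})$,
\begin{align*}
\frac{d}{ds}\bigl\{R(s,t_n)V(\bm Y_s)\bigr\}
&=R(s,t_n)\bigl\{\lambda(s)V(\bm Y_s)+\bm b(\bm Y_s)^\top\nabla V(\bm Y_s)+\nabla V(\bm Y_s)^\top\bm\Delta_s\bigr\}\\
&\leq R(s,t_n)\bigl\{g(s)+\tfrac12L^2[V]\,\alpha(s)Q_k^p+\nabla V(\bm Y_s)^\top\bm\Delta_s\bigr\}.
\end{align*}
The equality uses \eqref{eq:perturbed-ode}. The inequality uses \eqref{eq:sde-drift}, the Lyapunov bound \eqref{eq:lyapunov}, and $\pb{\bm Y_s}\leq Q_k$. By \eqref{eq:sa-drift} and \eqref{eq:Q}, the last expression in braces has mean at most
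\[
g(s)+(1+L)^2[V]\,\alpha(s)\,\E Q_k^p\leq g(s)+CM_p\,\alpha(s).
\]
Integrating the differential inequality over $[0,t_n]$ and taking expectations gives \eqref{eq:rate}.
\end{proof}

\end{document}
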